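# The price of data-dependence: optimal high-probability second-order regret for adversarial linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what it costs, in adversarial linear bandits, to replace the horizon $T$ in a regret bound by a data-dependent quantity. To every action set in $\mathbb R^d$ we assign a dimension $D$, which is always $\tilde O(d^2)$ and is at most $d\ln(eN)$ for $N$ actions. We prove that some learner has regret $\tilde O(\sqrt{DV}+D)$ with high probability against an adaptive adversary, where $V$ is the squared error of an arbitrary predictor on the observed losses. Small-loss, small-reward and variation bounds follow.

Conversely, some subset of the actions forces regret $\tilde\Omega(\sqrt{DT})$. Thus, on every family of action sets closed under taking subsets, data-dependence and high probability together cost only logarithmic factors. For an individual action set this is false: we construct one with worst-case regret $\tilde O(\sqrt{dT})$ on which no small-loss bound improves on $d\sqrt{L^\star}$. Our learners come from a minimax argument and are not computationally efficient.

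## 1 Introduction

A worst-case bound on expected regret can be strengthened in two ways. It can be made to hold with high probability against an adaptive adversary, and its horizon $T$ can be replaced by a quantity that is small on easy data, such as the loss $L^\star$ of the best action. Lee, Luo, Wei and Zhang [15] achieved both for linear bandits on any convex body. Their efficient algorithm has regret $\tilde O(d^{5/2}\nu\sqrt{L^\star}+d^3\nu)$, where $\nu=O(d)$ is a barrier parameter, and they ask how far the dimension dependence can be reduced.

Each strengthening is known separately with leading coefficient $d$ [13, 22]. However, $d$ is the right coefficient only for the hardest action sets. The general question is this: *if a problem admits regret $C\sqrt T$, does it also admit regret about $C\sqrt{L^\star}$ with high probability?* We answer it in three steps.

First, we introduce the *coset dimension* $D$ of an action set and prove the high-probability bound $\tilde O(\sqrt{DV}+D)$ (Theorem 3.2). Here $V$ is the squared prediction error on the actions actually played. The learner needs no knowledge of $V$. The bound concerns its realized loss, whereas the predictor-based bounds of [15] charge it for its mean action. As far as we know, the result is new even with $D$ replaced by $d^2$ or $d\ln N$.

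Second, we show that some subset of the actions forces expected regret $\tilde\Omega(\sqrt{DT})$ (Theorem 3.4). So the answer is **yes** whenever the $C\sqrt T$ guarantee also holds for subsets of the action set, regardless of which algorithms achieve it.

Third, without this assumption the answer is **no**. There is an action set on which the optimal coefficient rises from $\tilde O(\sqrt d)$ to $\Omega(d)$ when $T$ is replaced by $L^\star$ (Theorem 4.1).

**Techniques.** We fix a prior over adaptive adversaries and analyze Thompson sampling *conditioned on the event that the regret bound fails*. Unbiased loss estimators appear only in the analysis. We control their variance by permanently deleting actions of large leverage. A log-determinant potential shows that the best action is rarely deleted, even though the posterior keeps changing. Finally, we replace the union bound over actions by a sequence of union bounds in which the number of events grows as the dimension falls.

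**Related work.** Zimmert and Lattimore [22] proved the high-probability worst-case bounds $\tilde O(d\sqrt T)$ and $\tilde O(\sqrt{dT\ln N})$. Ito et al. [13] proved first- and second-order bounds with coefficient $d$ in expectation, improving on [12]. Recent sharp high-probability results treat the centered Euclidean ball [17] and $m$-sets [4]. For stochastic losses, Wagenmaker et al. [21] bound regret by Gaussian widths of subsets of the actions, and Maiti et al. [16] study such widths for pure exploration. Both observe that the usual union bound is loose on product sets.

Several ingredients have earlier sources. Passing to a prior follows [6, 19], and Foster et al. [10] use a different minimax argument to handle adaptive adversaries. Bubeck and Sellke [7] proved first-order Bayesian bounds for Thompson sampling in multi-armed bandits and semi-bandits. Our deletion rule combines the outlier removal of Dunagan and Vempala [9] with the increasing thresholds of [15]. The adversary of Theorem 3.4 subtracts the learner's posterior mean, as the insider does in Kyle's model [14].

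**Structure and notation.** Section 2 explains the method on finite action sets. Section 3 gives the general upper and lower bounds, and Section 4 gives the separation. Complete proofs are in the appendices. We write $\Delta_\Omega$ for the distributions on a finite set $\Omega$, $\langle p,f\rangle=\sum_ap(a)f(a)$, and $\|x\|_M^2=x^\top Mx$. Throughout, $d,T\ge2$, $\alpha=1/(dT)$ and $\iota=\ln(5/\alpha^2)$. Tildes hide powers of $\iota$.

## 2 Finite action sets: an illustrating example

Let $\Omega\subset\mathbb R^d$ be compact and span $\mathbb R^d$. In round $t$ the adversary, knowing the learner's earlier actions, chooses a loss vector $\ell_t$ with $\max_{a\in\Omega}|\langle a,\ell_t\rangle|\le1$. It also chooses a prediction $m_t:\Omega\to[-1,1]$, which covers any predictor computed from past observations. The learner sees $m_t$, plays $a_t\in\Omega$, and observes $y_t=\langle a_t,\ell_t\rangle$. Define
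$$
L^\star=\min_{a\in\Omega}\sum_{t=1}^T\langle a,\ell_t\rangle,\qquad \mathrm{Reg}=\sum_{t=1}^Ty_t-L^\star,\qquad V=\sum_{t=1}^T\big(y_t-m_t(a_t)\big)^2 .
$$
By John's theorem, we fix coordinates in which $\|a\|\le1$ on $\Omega$ and $\|\ell_t\|\le\sqrt d$. In this section $|\Omega|=N$.

**The rounded game.** The learner rounds predictions and observations toward zero to multiples of $\alpha$. Let $f_t(a)$ be the rounded value of $\langle a,\ell_t\rangle$. Rounding changes $\mathrm{Reg}$ and $V$ by $O(1)$, so in the upper-bound proofs we compute both from rounded values. Only finitely many tables $f_t$ can occur, and we let $\ell_t$ denote a fixed admissible vector producing the table.

The game is now finite. A *prior* is a distribution over deterministic adaptive adversaries $\omega$. Let $\mathcal F_t$ be the learner's information just before it draws $a_t$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(\omega)$. Write $\bar f_t=\mathbb E[f_t\mid\mathcal F_t]$. The posterior of $\omega$ is the prior restricted to adversaries consistent with the history, so $\bar f_t$ does not depend on the learner's strategy. Let $u$ be the best action in hindsight, with ties broken in a fixed order.

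**Lemma 2.1.** *Let $\mathcal B$ be an event determined by the predictions, tables and actions. Fix a prior and, for each observable history, a continuous map $\pi:\Delta_\Omega\to\Delta_\Omega$. There are $\mathcal F_t$-measurable distributions $p_t$ such that, if $a_t\sim\pi(p_t)$ in every round, then either $\mathbb P(\mathcal B)=0$ or*
$$
p_t=\mathbb Q(u=\cdot\mid\mathcal F_t)\quad\mathbb Q\text{-almost surely},\qquad\text{where }\mathbb Q=\mathbb P(\cdot\mid\mathcal B).
$$
*If for every prior such a learner has $\mathbb P(\mathcal B)\le\delta$, then a single learner has $\mathbb P(\mathcal B)\le\delta$ against every adaptive adversary.*

**Our algorithm.** We take $\mathcal B$ to be the event that the desired bound fails, and respond to a prior as follows.

> **Algorithm 1: Thompson sampling conditioned on failure**
>
> For $t=1,\dots,T$:
> 1. Let $a_t^\circ$ minimize $\bar f_t$.
> 2. Let $p_t$ be given by Lemma 2.1 for the map $\pi(p)=\frac12p+\frac12\delta_{a_t^\circ}$.
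> 3. Play $a_t\sim\pi_t=\pi(p_t)$.

If $\mathbb P(\mathcal B)>\delta$, then events of probability $\delta/T$ remain negligible under $\mathbb Q$. It therefore suffices to prove the regret bound in $\mathbb Q$-expectation, which contradicts the definition of $\mathcal B$. The main term is $\sum_t(\bar f_t(u)-f_t(u))$. It compares what the learner expects with what the adversary knows, and the next inequality is suited to this comparison.

**Lemma 2.2.** *Let $X_t\in[-\frac12,\frac12]$ be $\mathcal F_{t+1}$-measurable. With probability at least $1-2\delta'$,*
$$
\sum_t\big(\mathbb E[X_t\mid\mathcal F_t]-\mathbb E[X_t\mid\mathcal G_t]\big)\le2\sum_t\mathbb E[X_t^2\mid\mathcal F_t]+2\ln\frac1{\delta'} .
$$

We outline how it is used. Fix a threshold $\rho$, maintain a decreasing set $G_t$ of actions, and let $\Sigma_t=\alpha^2I+\sum_{a\in G_t}p_t(a)aa^\top$. Delete $a$ whenever $\|a\|^2_{\Sigma_t^{-1}}>\rho$. A deletion lowers $\ln\det\Sigma_t$ by at least $\rho p_t(a)$, and a posterior update does not raise it in expectation. So $u$ is ever deleted with probability at most $d\iota/\rho$.

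For a surviving $u$, apply Lemma 2.2 to the least-squares estimate of its loss, scaled by $\eta/\rho$. The union bound costs about $\rho\ln(N/\delta)/\eta$. Averaged over $u\sim p_t$, the variance term is $O(\eta)$ times the expected squared prediction error. The smallest dyadic $\rho$ at which $u$ survives has expectation $\tilde O(d)$. This leads to the following special case of Theorem 3.2.

**Theorem 2.3.** *For any $N$ actions in $\mathbb R^d$, some learner guarantees $\mathrm{Reg}=\tilde O\big(\sqrt{dV\ln(N/\delta)}+d\ln(N/\delta)\big)$ with probability at least $1-\delta$ against every adaptive adversary.*

## 3 Generalization to arbitrary action sets

The product $d\ln N$ is wasteful when most of the entropy of $\Omega$ lies in a few directions. The following definition accounts for this.

**Definition.** For $r\in\{1,\dots,d\}$, let $N_r$ be the smallest size of a partition of $\Omega$ with the following property: there is one subspace $E$ with $\dim E<r$ such that $a-a'$ is within distance $\alpha$ of $E$ whenever $a,a'$ lie in the same part. The *coset dimension* of $\Omega$ is
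$$
D=\max_{1\le r\le d}\ r\ln(eN_r).
$$

We have $d\le D\le d\ln(e|\Omega|)$. Since $N_r\le(5/\alpha)^d$, also $D=O(d^2\iota)$.

For example, suppose an action consists of one choice among $n$ arms and $\sqrt n$ separate binary choices. Then $d\ln|\Omega|$ is of order $n^{3/2}$. But $N_r\le n$ as soon as $r>\sqrt n$, so $D=O(n\ln n)$.

**Controlling the union bound.** Assume $\Omega$ is finite; the general case follows by taking a net. Let $J=\lfloor\log_2d\rfloor$. For $0\le j\le J$, choose a partition and a subspace $E_j$ attaining $N_{2^j}$. Let $\mathcal P_j$ be the common refinement of the partitions with indices $j,\dots,J$. These partitions are nested, and
$$
\ln|\mathcal P_j|\le 2D/2^j. \tag{1}
$$

Fix $p\in\Delta_\Omega$ and $G\subseteq\Omega$. For $a\in G$ with $p(a)>0$, let $x_j(a)$ be the $p$-weighted mean of the actions of $G$ in the same part of $\mathcal P_j$ as $a$. Put $x_{J+1}(a)=0$, and define
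$$
v_j(a)=x_j(a)-x_{j+1}(a),\qquad z_j(a)=a-x_{j+1}(a),\qquad \Sigma_j=\alpha^2I+\sum_{a\in G}p(a)z_j(a)z_j(a)^\top .
$$
An action is within $\alpha$ of the sum of its increments $v_j$. The $j$-th increment takes at most $e^{2D/2^j}$ values and lies close to a subspace of dimension less than $2^{j+1}$. At every level, dimension times entropy is therefore $O(D)$.

**Controlling the leverage.** Let $K=\lceil\log_2T\rceil$ and $\rho_{k,j}=2^{k+j+1}(J+1)\iota$. For each $k\in\{1,\dots,K\}$, start from $G_0^k=\Omega$. To obtain $G_t^k$ from $G_{t-1}^k$, first delete the actions with $p_t(a)=0$. Then, using $p=p_t$, repeatedly delete the first action satisfying
$$
\|z_j(a)\|^2_{\Sigma_j^{-1}}>\rho_{k,j}\quad\text{for some }j,
$$
recomputing all means and matrices after each deletion. These sets are used only in the analysis, so Algorithm 1 is unchanged.

**Lemma 3.1.** $\mathbb Q(u\notin G_T^k)\le2^{-k}$.

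This yields our main result. Write $D_\delta=D+d\ln(1/\delta)$.

**Theorem 3.2.** *For every compact $\Omega$, horizon $T$ and $\delta\in(0,1)$, there is a learner that, against every adaptive adversary, satisfies with probability at least $1-\delta$*
$$
\mathrm{Reg}=\tilde O\big(\sqrt{D_\delta V}+D_\delta\big).
$$

**Corollary 3.3.** *Without being given predictions, one learner achieves the same bound with $V$ replaced by the variation $\min_\mu\sum_t\langle a_t,\ell_t-\mu\rangle^2$, where $\mu$ ranges over admissible loss vectors. If all losses lie in $[0,1]$, the same learner also achieves it with $V$ replaced by $\min\{L^\star,\,T-L^\star\}$.*

**Optimality.** Call $\Omega$ *lifted* if some linear function equals $1$ on it. Appending a constant coordinate, as in [15], achieves this and amounts to allowing affine losses.

**Theorem 3.4.** *Every lifted $\Omega$ has a finite subset $S$ with the following property. For every $n\ge D$, there is an adaptive adversary, with linear losses taking values in $[0,1]$ on $S$, against which every learner for the $n$-round game on $S$ has*
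$$
\mathbb E[\mathrm{Reg}]\ge\frac{c\sqrt{Dn}}{\iota\sqrt{\ln n}},
$$
*where $c>0$ is universal.*

Following this adversary by zero losses gives $L^\star\le n$, and $V\le n$ for the zero predictor. Thus the coefficient $\sqrt D$ cannot be improved simultaneously on all subsets. The two theorems also combine into a statement that does not mention $D$.

**Corollary 3.5.** *Let $\Omega$ be lifted. Suppose that, for every $n$, each finite subset of $\Omega$ admits a learner with expected regret at most $C\sqrt n$ over $n$ rounds against adaptive adversaries. Then some learner on $\Omega$ satisfies, with probability at least $1-\delta$,*
$$
\mathrm{Reg}=\tilde O\Big(C\sqrt{V\ln(e/\delta)}+C^2\ln(e/\delta)\Big).
$$
*The replacements for $V$ in Corollary 3.3 apply as well.*

Indeed, Theorem 3.4 with $n=\lceil D\rceil$ gives $d\le D=\tilde O(C^2)$.

## 4 An action set on which data-dependence is costly

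We now show that the assumption on subsets in Corollary 3.5 cannot be dropped. For $d\ge5$, let $\Omega$ be the lifting of
$$
\{x\in\mathbb R^d:\|x\|=1\}\ \cup\ \big\{\pm\tfrac{\sqrt d}2e_i:\ i=1,\dots,d\big\}.
$$
We call the last $2d$ points *spikes*.

**Theorem 4.1.** *The following hold on this action set, with universal constants $c,C>0$.*

1. *For every $T$ and $\delta$, some learner has $\mathrm{Reg}=O(\sqrt{dT\ln(dT/\delta)})$ with probability at least $1-\delta$ against every adaptive adversary.*
2. *For every $T\ge Cd^7$ and every learner, there are i.i.d. losses in $[0,1]$ with $\mathbb E[L^\star]\le T/d$ and $\mathbb E[\mathrm{Reg}]\ge c\sqrt{dT}\ge c\,d\sqrt{\mathbb E[L^\star]}$.*

In the worst case, spikes are about $d$ times more informative per unit of regret than points of the sphere. A learner can exploit this by exploring them at a rate proportional to its uncertainty, as algorithms for the ball do [1, 5].

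When the best action has small loss, observations near it become less noisy, but the spikes can remain as noisy as before. Their advantage disappears, and the learner faces the coefficient $d$ of the noisy sphere [18]. By Corollary 3.3, this is the largest coefficient any action set can have, up to logarithms.

## 5 Conclusions

For linear bandits, high-probability data-dependent regret is no harder than worst-case expected regret on the hardest subset of the actions, up to logarithmic factors and an additive term. It can be polynomially harder than worst-case regret on the set itself.

Our argument does not give an efficient algorithm. The set in Section 4 is also not convex, and we do not know whether small-loss bounds can be costly when the learner may play anywhere in a convex body and observes its loss exactly.

## A Omitted details for Section 2

### A.1 Proof of Lemma 2.1

We define the strategy backward in time. Fix a history before round $t$ that is consistent with the prior. Let $W(a,b)$ be the conditional probability of $\mathcal B\cap\{u=b\}$ given this history and $a_t=a$. It depends only on the prior and on the strategy at later histories.

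Map $p\in\Delta_\Omega$ to the set of $p'\in\Delta_\Omega$ satisfying
$$
p'(b)\sum_{a,b'}\pi(p)(a)W(a,b')=\sum_a\pi(p)(a)W(a,b)\quad\text{for all }b.
$$
This set is a single point if the sum on the left is positive, and is the whole simplex otherwise. The correspondence has a closed graph, so Kakutani's theorem gives a fixed point $p_t$. At a history of positive $\mathbb Q$-probability, the equation is Bayes' rule for $\mathbb Q(u=b\mid\mathcal F_t)$.

The last assertion is von Neumann's minimax theorem for the finite game with payoff $\mathbf 1_{\mathcal B}$. ∎

### A.2 Proof of Lemma 2.2

For $|x|\le\frac12$ we have $(1+x)^{-1}\le1-x+2x^2$. Together with $1+x\le e^x$, this shows that
$$
\prod_t(1+X_t)\,e^{-\mathbb E[X_t\mid\mathcal G_t]}\qquad\text{and}\qquad\prod_t(1+X_t)^{-1}e^{\mathbb E[X_t-2X_t^2\mid\mathcal F_t]}
$$
are terminal values of nonnegative supermartingales starting at $1$, for $(\mathcal G_t)$ and $(\mathcal F_t)$ respectively. By Markov's inequality, both are at most $1/\delta'$ with probability at least $1-2\delta'$. Multiply them and take logarithms. ∎

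## B Omitted details for Section 3

### B.1 Proof of Lemma 3.1

Fix $k$ and define
$$
\Phi(p,G)=\sum_{j=0}^J\frac{\ln\det(\Sigma_j/\alpha^2)}{\rho_{k,j}} .
$$
We establish three properties.

*Range.* Put $E_{J+1}=\mathbb R^d$. Each $z_j(a)$ has norm at most $2$ and lies within $\alpha$ of $E_{j+1}$, whose dimension is less than $2^{j+1}$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. For $\Sigma_j/\alpha^2$, the block on $E_{j+1}$ has eigenvalues at most $5/\alpha^2$. The complementary block is the identity plus a positive semidefinite matrix of trace at most $1$. Hence
$$
0\le\ln\det(\Sigma_j/\alpha^2)\le(2^{j+1}-1)\iota+1\le2^{j+1}\iota ,
$$
and $0\le\Phi\le2^{-k}$.

*Concavity.* For $j<J$ and any vector $\theta$,
$$
\theta^\top(\Sigma_j-\alpha^2I)\theta=\sum_{C\in\mathcal P_{j+1}}\min_{c\in\mathbb R}\sum_{a\in C\cap G}p(a)\big(\langle a,\theta\rangle-c\big)^2. \tag{2}
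$$
This is concave in $p$. For $j=J$, the matrix $\Sigma_j$ is affine in $p$. Since $\ln\det$ is increasing and concave, $\Phi(\cdot,G)$ is concave.

*Deletions.* By (2), deleting $a$ changes each $\Sigma_j$ to a matrix at most $\Sigma_j-p(a)z_j(a)z_j(a)^\top$. For $j=J$ this holds with equality. Thus $\ln\det\Sigma_j$ falls by at least $p(a)\|z_j(a)\|^2_{\Sigma_j^{-1}}$, and every deletion in our rule lowers $\Phi$ by at least $p(a)$.

The sequence $p_t$ is a $\mathbb Q$-martingale and $G_t^k$ is $\mathcal F_t$-measurable. By Jensen's inequality, $\mathbb E_{\mathbb Q}\Phi(p_{t+1},G_t^k)\le\mathbb E_{\mathbb Q}\Phi(p_t,G_t^k)$. Telescoping gives
$$
\mathbb Q(u\notin G_T^k)=\mathbb E_{\mathbb Q}\sum_tp_t\big(G_{t-1}^k\setminus G_t^k\big)\le\mathbb E_{\mathbb Q}\Phi(p_1,\Omega)\le2^{-k}.\qquad∎
$$

### B.2 Proof of Theorem 3.2

Replace $\Omega$ by a finite $\alpha$-net contained in it, and restrict the partitions to the net. This changes $L^\star$ by at most $T\alpha\sqrt d\le1$. We first prove a bound with a fixed trade-off parameter.

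**Lemma B.1.** *There is $\Lambda=O(\iota^6D_\delta)$ such that, for each $\epsilon\in(0,1]$, some learner satisfies $\mathrm{Reg}\le\epsilon V+\Lambda/\epsilon$ with probability at least $1-\delta$ against every adaptive adversary.*

*Proof.* Let $\mathcal B=\{\mathrm{Reg}>\epsilon V+\Lambda/\epsilon\}$. Fix a prior, run Algorithm 1, and suppose that $\mathbb P(\mathcal B)>\delta$.

We use the following observation repeatedly. If $Y=O(T)$, $Z\ge0$, and $Y\le Z$ fails with $\mathbb P$-probability $O(\delta/T)$, then $\mathbb E_{\mathbb Q}Y\le\mathbb E_{\mathbb Q}Z+O(1)$. Expectations without a subscript are under $\mathbb P$.

Define
$$
\eta=\frac{\epsilon}{18K(J+1)},\qquad s_t(a)=\mathbb E\big[(f_t(a)-m_t(a))^2\mid\mathcal F_t\big],\qquad \bar V=\sum_t\langle\pi_t,s_t\rangle ,
$$
and decompose
$$
\mathrm{Reg}=\underbrace{\sum_t\big(y_t-\langle p_t,\bar f_t\rangle\big)}_{\text{Play}}+\underbrace{\sum_t\big(\langle p_t,\bar f_t\rangle-\bar f_t(u)\big)}_{\text{Match}}+\underbrace{\sum_t\big(\bar f_t(u)-f_t(u)\big)}_{\text{Deviation}} .
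$$
By Lemma 2.1, Match has $\mathbb Q$-expectation zero.

**Bounding Play.** Let $g_t=\langle p_t,\bar f_t\rangle-\bar f_t(a_t^\circ)\ge0$ and $Y_t=y_t-\bar f_t(a_t^\circ)$. Then $\mathbb E[Y_t\mid\mathcal F_t]=g_t/2$. Since $0\le\bar f_t-\bar f_t(a_t^\circ)\le2$ and the conditional variance of $f_t(a)$ is at most $s_t(a)$,
$$
\mathbb E[Y_t^2\mid\mathcal F_t]\le g_t+\langle\pi_t,s_t\rangle .
$$
Apply $e^x\le1+x+x^2$ to $x=\eta Y_t\le1$ and use Markov's inequality. With probability at least $1-\delta/T$,
$$
\text{Play}=\sum_t(Y_t-g_t)\le\eta\bar V+\frac{\ln(T/\delta)}\eta. \tag{3}
$$
Similarly, apply $e^{-x}\le1-x/2$ to $x=(y_t-m_t(a_t))^2/4\in[0,1]$. With probability at least $1-\delta/T$,
$$
\bar V\le2V+8\ln(T/\delta). \tag{4}
$$

**Bounding Deviation.** Fix $k$, $j$ and a part $C\in\mathcal P_j$, and write $\rho=\rho_{k,j}$. Let $\Sigma_t$ and $z_t(a)$ be the level-$j$ quantities for $(p_t,G_t^k)$. Let $v_t$ be the common value of $v_j$ on $C\cap G_t^k$, or zero if this set is empty. Since $v_t$ is an average of vectors $z_t(a)$, we have $\|v_t\|^2_{\Sigma_t^{-1}}\le\rho$. Define
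$$
c_t(a)=\frac{v_t^\top\Sigma_t^{-1}z_t(a)}\rho\,\mathbf 1\{a\in G_t^k\},\qquad X_t=\eta\,c_t(a_t)\frac{p_t(a_t)}{\pi_t(a_t)}\big(y_t-m_t(a_t)\big).
$$
Then $|c_t|\le1$ and $|X_t|\le4\eta\le\frac12$. Moreover,
$$
\mathbb E[X_t\mid\mathcal F_t]-\mathbb E[X_t\mid\mathcal G_t]=\eta\sum_ap_t(a)c_t(a)\big(\bar f_t(a)-f_t(a)\big),
$$
$$
\mathbb E[X_t^2\mid\mathcal F_t]\le\frac{2\eta^2}\rho\,U_t^{k,j}(C),\qquad\text{where}\quad U_t^{k,j}(C)=\rho\sum_ap_t(a)c_t(a)^2s_t(a).
$$

Let $\theta_t=\mathbb E[\ell_t\mid\mathcal F_t]-\ell_t$. Then $\|\theta_t\|\le2\sqrt d$, and $\bar f_t(a)-f_t(a)$ is within $2\alpha$ of $\langle a,\theta_t\rangle$. By the centering in the definition of $z_t$,
$$
\sum_{a\in G_t^k}p_t(a)z_t(a)a^\top=\Sigma_t-\alpha^2I .
$$
Also $\alpha^2|v_t^\top\Sigma_t^{-1}\theta_t|\le2\alpha\sqrt{\rho d}$. Therefore
$$
\langle v_t,\theta_t\rangle\le\rho\sum_ap_t(a)c_t(a)\big(\bar f_t(a)-f_t(a)\big)+\frac{4\rho}T .
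$$

Apply Lemma 2.2 with $\delta'=\delta_j=\delta/(TK(J+1)|\mathcal P_j|)$. With probability at least $1-2\delta/T$, simultaneously for all $k,j,C$,
$$
\sum_t\langle v_t,\theta_t\rangle\le4\eta\sum_tU_t^{k,j}(C)+\frac{2\rho_{k,j}}\eta\ln\frac1{\delta_j}+4\rho_{k,j}. \tag{5}
$$

Let $k^\star$ be the least $k$ with $u\in G_T^k$, or $\infty$ if there is none. By Lemma 3.1,
$$
\mathbb Q(k^\star=\infty)\le1/T,\qquad\mathbb E_{\mathbb Q}\big[2^{k^\star}\mathbf 1\{k^\star<\infty\}\big]\le2K. \tag{6}
$$
When $k^\star$ is finite, $u\in G_t^{k^\star}$ in every round, so $u$ is within $\alpha$ of the sum of its increments. Let $C_j(u)$ be its part in $\mathcal P_j$. Sum (5) over $j$ with $k=k^\star$ and $C=C_j(u)$, and use (1). This gives
$$
\text{Deviation}\le4\eta\sum_{k,j,t}U_t^{k,j}(C_j(u))+O\big(2^{k^\star}\iota^3D_\delta/\eta\big),
$$
where we have added the nonnegative terms with $k\ne k^\star$.

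It remains to average the variance terms. For fixed $k,j,t$, Jensen's inequality within each part gives
$$
\sum_{C\in\mathcal P_j}p_t(C\cap G_t^k)\,v_tv_t^\top\preceq\Sigma_t .
$$
On the event $k^\star=k$, each term $U_t^{k,j}(C_j(u))$ may be multiplied by $\mathbf 1\{u\in G_t^k\}$ without changing it. The preceding bound on Deviation therefore also holds with this indicator attached to every summand. Now
$$
\mathbb E_{\mathbb Q}\big[U_t^{k,j}(C_j(u))\mathbf 1\{u\in G_t^k\}\mid\mathcal F_t\big]\le\sum_{a\in G_t^k}p_t(a)s_t(a)\frac{\|z_t(a)\|^2_{\Sigma_t^{-1}}}\rho\le2\langle\pi_t,s_t\rangle .
$$
Together with (6), and Deviation $\le2T$ on the exceptional events, we obtain
$$
\mathbb E_{\mathbb Q}[\text{Deviation}]\le8\eta K(J+1)\,\mathbb E_{\mathbb Q}\bar V+O(\iota^4D_\delta/\eta). \tag{7}
$$

**Putting everything together.** By (3), (4) and (7),
$$
\mathbb E_{\mathbb Q}[\mathrm{Reg}]\le\epsilon\,\mathbb E_{\mathbb Q}[V]+O(\iota^6D_\delta/\epsilon).
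$$
For a sufficiently large constant in $\Lambda$, this contradicts the definition of $\mathcal B$. Thus $\mathbb P(\mathcal B)\le\delta$ for every prior, and Lemma 2.1 applies. ∎

To remove $\epsilon$, take $\Lambda\ge4$ from Lemma B.1 with confidence parameter $\delta/T$. In epoch $i=0,1,\dots$, run a fresh learner with $\epsilon=2^{-i}$ until the squared prediction error in that epoch reaches $4^i\Lambda$. Lemma B.1 applies to the epoch, because an adaptive adversary could switch to zero losses and predictions when it ends.

With probability at least $1-\delta$, every epoch $i$ has regret at most $3\cdot2^i\Lambda$. If the last epoch is $I\ge1$, then $4^{I-1}\Lambda\le V$. Summing over epochs gives $\mathrm{Reg}\le6\Lambda+12\sqrt{\Lambda V}$. ∎

### B.3 Proof of Corollary 3.3

Let $\mathcal H$ consist of the constants $0$ and $1$ and the functions $\langle\cdot,\mu\rangle$, with $\mu$ in an $\alpha$-net of the admissible vectors. Then $\ln|\mathcal H|=O(d\iota)$. The square loss on $[-1,1]$ is $\frac18$-exp-concave. The exponentially weighted average $m_t$ of $\mathcal H$ therefore satisfies [8, Chapter 3]
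$$
V\le\min_{h\in\mathcal H}\sum_t\big(y_t-h(a_t)\big)^2+8\ln|\mathcal H| .
$$
Since $d\le D$, this proves the variation bound.

For losses in $[0,1]$, assume $\mathrm{Reg}\ge0$. The constant predictors have squared errors at most $L^\star+\mathrm{Reg}$ and $T-L^\star$ respectively. Substitute these into Theorem 3.2 and solve for $\mathrm{Reg}$. ∎

### B.4 Proof of Theorem 3.4

Let $r^\star$ attain the maximum defining $D$. Put
$$
\kappa=\lceil\log_2(2/\alpha)\rceil,\qquad r=\lfloor(r^\star-1)/\kappa\rfloor,\qquad h=\frac{\ln N_{r^\star}}{2\kappa}.
$$
Let $h_0$ be a sufficiently large constant. If $r<8$ or $h<h_0$, then $D=O(d\kappa^2)$. In that case take $S$ to be $d$ linearly independent actions. Every loss table on $S$ is linear, so the $\Omega(\sqrt{dn})$ lower bound for $d$-armed bandits with $n\ge d$ [3] suffices. Otherwise, $rh\le D\le8\kappa^2rh$.

**Finding a hard scale.** Distances modulo a subspace are measured after projecting onto its orthogonal complement. We claim that there are a subspace $E$ and $\varrho>0$ with the following property. For every $F\subseteq E^\perp$ with $\dim F\le r$, some subset of $\Omega$ of diameter at most $\varrho$ modulo $E$ contains more than $e^h$ points that are pairwise more than $\varrho/4$ apart modulo $E+F$.

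Suppose not. Start with $E=\{0\}$, $\varrho=2$ and the trivial partition. Choose an $F$ for which the property fails, and split each part around a maximal separated set. Each part splits into at most $e^h$ parts of diameter at most $\varrho/2$ modulo $E+F$. After $\kappa$ repetitions, the subspace has dimension less than $r^\star$, the diameters are at most $\alpha$, and there are at most $e^{\kappa h}<N_{r^\star}$ parts. This contradicts the definition of $N_{r^\star}$.

**Choosing the subset.** Let $M$ be the projection onto $E^\perp$ divided by $\varrho$. All matrices and Gaussian vectors below live on $E^\perp$. A *cluster* is a set $X$ of $\lfloor e^h\rfloor+1$ actions such that $MX$ has diameter at most $1$. For a standard Gaussian vector $g$, define
$$
w_X(B)=\mathbb E\max_{a\in X}\langle Ma,(I-B)g\rangle,\qquad\mathcal M=\{B:0\preceq B\preceq I,\ \operatorname{tr}B\le r/2\}.
$$
Translating $X$ does not change $w_X$. Hence $w_X$ is convex and $1$-Lipschitz in the Frobenius norm.

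Each $B\in\mathcal M$ has at most $r$ eigenvalues above $\frac12$. Taking $F$ to be the span of their eigenvectors, we find a cluster whose image under $(I-B)M$ is $\frac18$-separated. Sudakov's inequality [20, Section 7.4] says that an $s$-separated set of $N$ points has Gaussian width at least $c's\sqrt{\ln N}$. Thus $w_X(B)\ge2W$, where $W=c_0\sqrt h$. We choose $h_0$ so that $W\ge4$.

We next select a few clusters by the perceptron argument; compare [2]. Start at $B_0=0$. Given $B_{i-1}$, choose $X_i$ with $w_{X_i}(B_{i-1})\ge2W$. Let $B_i$ be the Frobenius projection of $B_{i-1}$ onto the convex set $\{B\in\mathcal M:w_{X_i}(B)\le W\}$, stopping if that set is empty.

Each step has length at least $4$. If some $B^\star$ belonged to the first $k$ of these sets, then
$$
0\le\|B_k-B^\star\|_F^2\le r/2-16k .
$$
We therefore obtain $k\le\lfloor r/32\rfloor+1\le r/4$ clusters with
$$
\max_{i\le k}w_{X_i}(B)>W\quad\text{for every }B\in\mathcal M. \tag{8}
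$$
Let $S$ be their union. Pick one action $b_i$ from each cluster, and let $\Pi$ project onto the orthogonal complement of $Mb_1,\dots,Mb_k$. Then $\|\Pi Ma\|\le1$ for all $a\in S$.

**The adversary.** Let $\sigma^2=r/(4n)$. Draw $\theta\sim N(0,\Pi)$ and independent $\xi_t\sim N(0,1)$. First consider the unbounded losses
$$
Z_t(a)=\xi_t-\sigma\langle Ma,\theta-\mu_{t-1}\rangle ,
$$
where $\mu_t$ is the posterior mean of $\theta$ after $t$ observations. The learner's expected loss is zero in every round.

The posterior is $N(\mu_t,\Gamma_t)$. With $\Gamma_0=\Pi$ and $x=Ma_t$,
$$
\Gamma_t=\Gamma_{t-1}-\frac{\sigma^2\,\Gamma_{t-1}xx^\top\Gamma_{t-1}}{1+\sigma^2x^\top\Gamma_{t-1}x}.
$$
The adversary can compute this posterior from the actions and observations. Each update lowers the trace by at most $\sigma^2$, so $\operatorname{tr}(I-\Gamma_n)\le k+r/4\le r/2$. Since $\Gamma_n\preceq\Gamma_n^{1/2}\preceq I$, the deterministic matrix $B=I-\mathbb E[\Gamma_n^{1/2}]$ belongs to $\mathcal M$.

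On an enlarged probability space, write $\theta=\mu_n+\Gamma_n^{1/2}g$, where $g$ is standard Gaussian and independent of the observed history. Use (8) to choose a cluster with $w_{X_i}(B)>W$, and let $b\in X_i$ maximize $\langle Mb,(I-B)g\rangle$. Then $b$ is independent of the history, and $\mathbb E[\mu_n-\mu_{t-1}]=0$. For every $t$,
$$
\mathbb E\langle Mb,\theta-\mu_{t-1}\rangle=\mathbb E\langle Mb,\Gamma_n^{1/2}g\rangle=w_{X_i}(B)>W .
$$
The expected regret is thus at least $n\sigma W=\frac12c_0\sqrt{rhn}$.

**Bounding the losses.** We have $\ln|S|\le h+\ln(2n)$ and $\sigma^2h\le1$. Gaussian tail bounds show that $\max_{a\in S}|Z_t(a)|$ has $L^2$ norm $O(\sqrt{\ln n})$. They also show that it is $O(\sqrt{\ln n})$ in all rounds, except with probability $n^{-10}$.

Use the losses $\frac12+\beta Z_t$, with $\beta=c_1/\sqrt{\ln n}$ for a small constant $c_1$. They are linear because $\Omega$ is lifted. At the first round in which they would leave $[0,1]$ on $S$, switch permanently to zero losses. With or without this switch, the regret has $L^2$ norm $O(n)$. By Cauchy–Schwarz, the switch changes its expectation by $O(n^{-4})$. The result follows from $rh\ge D/(8\kappa^2)$. ∎

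## C Omitted details for Section 4

We identify lifted actions with points of $\mathbb R^d$ and losses with affine functions.

### C.1 Proof of Theorem 4.1, part 1

Replace the sphere by an $\alpha$-net $\mathcal N$ and use the rounded game, with zero predictions. Fix a prior, and let $\mathcal B$ be the event that the claimed bound fails.

In round $t$, let $\bar\ell$ be the posterior mean affine loss. Its gradient has norm $\gamma\le1$. Let $b^\circ$ minimize $\bar\ell$ on the sphere, and let $b\in\mathcal N$ be nearest to $b^\circ$. Apply Lemma 2.1 with the following rule, which is continuous in $p$:

- Draw $x\sim p$. If $x$ is a spike, play it.
- Otherwise, play a uniformly random spike with probability $\|x-b\|^2/8$, and play $b$ with the remaining probability.

On the sphere, $\bar\ell(x)=\bar\ell(b^\circ)+\gamma\|x-b^\circ\|^2/2$. The average of $\bar\ell$ over the spikes is $\bar\ell(b^\circ)+\gamma$. Hence
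$$
\langle\pi_t,\bar f_t\rangle\le\langle p_t,\bar f_t\rangle+O(\alpha).
$$
Let $\lambda=\ln(dT/\delta)$. Azuma's inequality bounds the term Play of Appendix B.2 by $O(\sqrt{T\lambda})$, except with probability $\delta/T$. Match again has $\mathbb Q$-expectation zero.

For Deviation, represent each action $x$ as an affine combination with weights $c_t(x,a)$. A spike represents itself. For $x\in\mathcal N$, put weight $1$ on $b$ and weight $\pm(x-b)_i/\sqrt d$ on $\pm\frac{\sqrt d}2e_i$. The absolute weights sum to at most $5$.

Define $W_t(x)=\sum_ac_t(x,a)^2/\pi_t(a)$, with $0/0=0$, and let $q=\sum_{x\in\mathcal N}p_t(x)\|x-b\|^2/8$. We have $\pi_t(b)\ge p_t(\mathcal N)/2$, and every spike has probability at least $q/(2d)$. Summing over actions with $p_t(x)>0$ gives
$$
\sum_{x\in\mathcal N}p_t(x)W_t(x)\le34,\qquad\sum_{x\text{ a spike}}p_t(x)W_t(x)\le2d. \tag{9}
$$

For fixed $x$ and $\eta>0$, apply Lemma 2.2 to
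$$
X_t=\eta\,y_t\frac{c_t(x,a_t)}{\pi_t(a_t)}\mathbf 1\big\{2\eta|c_t(x,a_t)|\le\pi_t(a_t)\big\}.
$$
The weights discarded by the indicator have absolute sum at most $2\eta W_t(x)$. With probability at least $1-2\delta'$,
$$
\sum_t\big(\bar f_t(x)-f_t(x)\big)\le6\eta\sum_tW_t(x)+\frac2\eta\ln\frac1{\delta'}+O(1).
$$

On $\mathcal N$, take $\eta=\sqrt{d\lambda/T}$ and $\delta'=\delta/(T|\mathcal N|)$, so that $\ln(1/\delta')=O(d\lambda)$. On the spikes, take $\eta=\sqrt{\lambda/(dT)}$ and $\delta'=\delta/(2dT)$. If $\mathbb P(\mathcal B)>\delta$, a union bound and (9) give $\mathbb E_{\mathbb Q}[\mathrm{Reg}]=O(\sqrt{dT\lambda})$. This contradicts the definition of $\mathcal B$ when the constant in the claimed bound is large enough. Lemma 2.1 completes the proof. ∎

### C.2 Proof of Theorem 4.1, part 2

Let $e=(1,\dots,1)/\sqrt d$, and write $x_\perp$ for the projection of $x$ onto $e^\perp$. Put $\Delta=(dT)^{-1/4}$. Draw $\vartheta\in e^\perp$ with independent coordinates in an orthonormal basis, each with density $\Delta^{-1}\cos^2(\pi s/(2\Delta))$ on $[-\Delta,\Delta]$. Each coordinate prior has Fisher information $\pi^2/\Delta^2$.

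Fix a smooth density $\varphi$ supported on $[\frac1{16},\frac3{16}]$ with finite Fisher information. Given $\vartheta$, the losses are i.i.d. and equal
$$
\begin{cases}\frac12U_t\,(1-\langle e,x\rangle)&\text{with probability }1-1/d,\\[2pt] \zeta_t-\frac{d-1}4\langle\vartheta,x\rangle&\text{with probability }1/d,\end{cases}
$$
where $U_t$ is uniform on $[0,1]$ and $\zeta_t\sim\varphi$. Since $T\ge Cd^7$, the shift in the second case has absolute value at most $d^2\Delta/8\le1/16$. So losses of the second type lie in $[0,\frac14]$, and all losses lie in $[0,1]$. The action $e$ has zero loss in the first case, so $\mathbb E[L^\star\mid\vartheta]\le T/d$.

**Regret controls estimation error.** The mean loss is a constant minus $\frac{d-1}{4d}\langle e+\vartheta,x\rangle$. Let $\mathrm{gap}(x)$ be its excess over the best point of the sphere. Every spike has gap at least $1/20$.

Define $\hat\vartheta(x)=x_\perp$ on the sphere and $\hat\vartheta(x)=0$ on spikes. On the sphere, use $\langle e,x\rangle\le1-\|x_\perp\|^2/2$ and $\sqrt{1+s}\ge1+s/2-s^2/8$. For all actions we obtain
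$$
\mathrm{gap}(x)\ge\tfrac1{10}\|\hat\vartheta(x)-\vartheta\|^2-\|\vartheta\|^4. \tag{10}
$$

**Regret controls information.** Consider the Fisher information of one observation about the shift in the second case.

On the sphere it is $O(1/d)$, even if the type of the round is revealed. At a spike, the first case contributes density at least $1$ throughout $[0,\frac14]$. The information there is at most $d^{-2}\int(\varphi')^2=O(d^{-2})$.

The gradient of the shift with respect to $\vartheta$ has squared norm at most $d^2\|x_\perp\|^2/16$. The trace of the information about $\vartheta$ is therefore $O(d\|x_\perp\|^2)$ on the sphere and $O(d)$ at a spike. By (10) and the lower bound on spike gaps, both are
$$
O\big(d\,(\mathrm{gap}(x)+d\Delta^2)\big).
$$

**Putting everything together.** Let $R=\mathbb E\sum_t\mathrm{gap}(a_t)$, which is at most the expected regret averaged over $\vartheta$. Suppose $R\le\sqrt{dT}=Td\Delta^2$, since otherwise we are done. By the chain rule, the Fisher information $\mathcal I$ of the whole history satisfies
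$$
\mathbb E\operatorname{tr}\mathcal I=O(d^2T\Delta^2)=O(d/\Delta^2).
$$
The van Trees inequality [11] gives, for every estimator $\hat\vartheta$ based on this history,
$$
\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{(d-1)^2}{(d-1)\pi^2/\Delta^2+\mathbb E\operatorname{tr}\mathcal I}=\Omega(d\Delta^2).
$$

Apply this to $\hat\vartheta(a_t)$ for each $t$. For large enough $C$, the term $\|\vartheta\|^4\le d^2\Delta^4$ in (10) is at most half of the resulting lower bound. Hence $R=\Omega(Td\Delta^2)=\Omega(\sqrt{dT})$. Some fixed $\vartheta$ attains at least this average expected regret, which proves the claim. ∎
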